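# Optimal Aggregation of Linear Smoothers with Unknown Noise Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

When the noise variance $\sigma^2$ is known, the best of $M$ linear smoothers can be matched up to an additive term of order $\sigma^2\log M$. In practice the variances are unknown and may differ across observations. In this paper, we determine the minimax remainder in that case, with no assumption on the mean. The extra price is $\sigma^2\Gamma$, where $\sigma^2$ now bounds the variances and $\Gamma$ is the value of a convex program in the leverages of the smoothers. Our upper and lower bounds on this price agree, including the constant, as the largest leverage tends to zero. The upper bound is attained by adding part of each smoother's residuals back to its fit before the weights are chosen. We also find the exact trade-off between the leading constant and the remainder of an oracle inequality. For nested least squares models of dimension up to $d$, with $n$ observations of common unknown variance, every weighting of the original fits pays order $\sigma^2d$, whereas the optimal extra price is of order $\sigma^2d^2/n$.

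## 1. Introduction

Linear smoothers include least squares, kernel ridge regression, nearest neighbors, and trees and forests whose splits do not use the responses. Several of them are usually fitted to the same data and then combined (Breiman, 1996; Hansen, 2007). A combination satisfies a *sharp oracle inequality* if, for every mean vector, its risk exceeds that of the best candidate by at most an additive remainder. For Gaussian noise of known variance, such inequalities are established by Leung and Barron (2006), Dalalyan and Salmon (2012) and Dai et al. (2014). Bellec (2018) shows that the optimal remainder is of order $\sigma^2\log M$, however complex the candidates are. Peng (2026) obtains the optimal rates for convex aggregation of affine estimators. The $\sigma^2\log M$ bounds rest on the penalty of Mallows (1973), which contains the noise variance. What is the optimal remainder when the variances are not known?

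Earlier work approaches this question in two ways. The first assumes that the variance can be estimated. Dalalyan and Salmon (2012) allow heteroscedastic noise, given an unbiased estimate of its covariance, and Bellec (2018) allows an accurate estimate of a common variance. For an unrestricted mean no such estimate exists, because rough signal can look exactly like noise. The second gives up the leading constant one. Giraud (2008) and Baraud et al. (2009) do so for a common unknown variance, and Arlot (2009) for heteroscedastic histograms. Andrews (1991), Hansen and Racine (2012) and Zhao et al. (2016) prove that the ratio of the loss to the oracle loss tends to one under leverage conditions. A relative guarantee of this kind leaves the excess risk uncontrolled when all candidates have large bias. To our knowledge, the only sharp inequality available for all means comes from running a known-variance method with a guessed variance. Its remainder is proportional to the largest degrees of freedom of the candidates.

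We show that this remainder is not optimal, and we identify the optimal one. Our estimator first raises the leverage of every candidate to a common floor, and then chooses Mallows-type weights. Raising a leverage from $0$ to $t$ removes an unknown penalty of order $t$ from the comparison of the candidates, and it costs only order $t^2$ in risk. A lower bound shows that every estimator implicitly chooses such a floor and pays the same costs.

Some ingredients are classical. The nil-trace estimator of Li (1985) mixes a smoother with the identity so that the Mallows penalty vanishes, and leave-one-out cross-validation does the same for each observation. Both *lower* the leverages, which inflates the bias. Batson and Royer (2019) improve a leave-one-out denoiser by mixing it with its noisy input. Our weights use the $Q$-aggregation penalty (Rigollet, 2012; Dai et al., 2012) as analyzed by Bellec (2018). The new elements are the optimized floor, the matching lower bounds, and a self-normalized inequality for quadratic forms that needs no lower bound on the variances.

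Section 2 sets up the problem. Section 3 gives the estimator and its optimality properties. Section 4 treats least squares and trees, and Section 5 closes the paper. All proofs are in Appendix A.

## 2. Model and Problem Formulation

We observe
$$
y_i=\mu_i+e_i,\qquad i=1,\ldots,n,
$$
where $\mu\in\mathbb R^n$ is arbitrary. The errors are independent, centered and sub-Gaussian with parameter $\sigma^2$. Their variances $\sigma_i^2\le\sigma^2$ are unknown and need not be equal. Any covariates are treated as fixed.

A *dictionary* consists of $M\ge2$ candidates
$$
\hat\mu_m=P_my+b_m,\qquad m=1,\ldots,M,
$$
with deterministic matrices $P_m$ and vectors $b_m$. The *leverage* of observation $i$ in candidate $m$ is $h_{mi}=(P_m)_{ii}\in[0,1]$. Write $h_m=(h_{m1},\ldots,h_{mn})^\top$, $H=(h_{mi})$, $\bar h=\max_{m,i}h_{mi}$ and $P_m^{\rm off}=P_m-\operatorname{diag}(h_m)$. We use $\|\cdot\|$ for the Euclidean and spectral norms, and $\odot$ for the entrywise product.

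The loss and risk of an estimator $g=g(y)$ are $L(g)=\|g-\mu\|^2$ and $R(g)=\mathbb EL(g)$. Let $L_m=L(\hat\mu_m)$ and $R_m=R(\hat\mu_m)$. The *regret* of $g$ is
$$
\rho(g)=\sup\Big\{R(g)-\min_mR_m\Big\},
$$
where the supremum is over all $\mu$ and all error laws as above. Our object of study is the minimax regret
$$
\mathcal R(H)=\sup_{\text{dictionaries}}\ \inf_g\ \rho(g).
$$
Here the dictionaries have leverage array $H$ and satisfy $\max_m\|P_m^{\rm off}\|\le1$. The estimator may depend on the dictionary and on the bound $\sigma^2$.

For a vector $t\in[0,1]^n$, which we call a *floor*, define
$$
S_m(t)=2\sum_{i=1}^n(h_{mi}-t_i)_+,\qquad
\Phi_m(t)=\sum_{i=1}^n(t_i^2-h_{mi}^2)_++S_m(t),
$$
and let $S(t)=\max_mS_m(t)$. The quantity that governs $\mathcal R(H)$ is
$$
\Gamma=\Gamma(H)=\min_{t\in[0,1]^n}\ \max_m\ \Phi_m(t).\tag{1}
$$
This is a convex program, since the $i$th term of $\Phi_m$ equals $\max\{t_i^2-h_{mi}^2,\,2(h_{mi}-t_i)\}$.

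The floors $t_i=0$ and $t_i=\max_mh_{mi}$ give
$$
\Gamma\le\min\Big\{2\max_m\operatorname{trace}(P_m),\ \sum_i\max_mh_{mi}^2\Big\}.
$$
Both can be far from optimal. For example, let $M=n\ge16$ and $h_{mi}=n^{-1/2}+\frac14\mathbf 1\{i=m\}$. The two bounds are then of orders $\sqrt n$ and $n$, while the floor $t_i=n^{-1/2}$ gives $\Gamma\le1/2$.

## 3. Leverage-Lifted Mallows-type Aggregation

### 3.1 Lifting and the Weight Choice Criterion

If $h_{mi}<1$, we can write $\hat\mu_{mi}=h_{mi}y_i+(1-h_{mi})f_{mi}$, where $f_{mi}$ does not depend on $y_i$. Hence
$$
\mathbb E(\hat\mu_{mi}-\mu_i)^2=h_{mi}^2\sigma_i^2+(1-h_{mi})^2\,\mathbb E(f_{mi}-\mu_i)^2 .
$$
The second term may be arbitrarily large, so lowering the leverage can be arbitrarily costly. Raising it to $t_i$ decreases the second term and adds only $(t_i^2-h_{mi}^2)\sigma_i^2$ to the first.

Accordingly, we define the *lifted* candidates
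$$
\tilde\mu_m=\hat\mu_m+\alpha_m\odot(y-\hat\mu_m),\qquad
\alpha_{mi}=\frac{(t_i-h_{mi})_+}{1-h_{mi}}\in[0,1],\tag{2}
$$
with $0/0=0$. Their leverages are $\tilde h_{mi}=\max(h_{mi},t_i)$. The heteroscedastic Mallows penalty of $\tilde\mu_m$ is $2\sum_i\sigma_i^2\tilde h_{mi}$. The part $2\sum_i\sigma_i^2t_i$ is shared by all candidates and need not be estimated.

Let $\mathcal W=\{w\in[0,1]^M:\sum_mw_m=1\}$ and $\tilde\mu(w)=\sum_mw_m\tilde\mu_m$. We choose $\hat w$ to minimize over $\mathcal W$ the criterion
$$
C_n(w)=\|y-\tilde\mu(w)\|^2+2\tau^2\sum_mw_m\sum_i\tilde h_{mi}+\frac12\sum_mw_m\|\tilde\mu_m-\tilde\mu(w)\|^2 .\tag{3}
$$
The number $\tau^2\ge0$ is a guess of $\sigma^2$. It may depend on the data, and it may be zero. The first and last terms sum to $\frac12\|y-\tilde\mu(w)\|^2+\frac12\sum_mw_m\|y-\tilde\mu_m\|^2$, so minimizing (3) is a convex quadratic program. We call the method Leverage-Lifted Aggregation (LLA).

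> **Algorithm 1: LLA**
>
> **Input:** the responses $y$, the fits $\hat\mu_m$, the leverages $H$, and $\tau^2\ge0$ (default $0$).
>
> 1. Solve (1) for the floor $t$.
> 2. Compute the lifted candidates (2).
> 3. Let $\hat w$ be the minimizer of (3) over $\mathcal W$ with the smallest norm.
>
> **Output:** $\tilde\mu(\hat w)$.

### 3.2 Minimax Optimality

The regularity conditions are stated in Appendix A.1. Condition 1 is the sub-Gaussian assumption, and Condition 2 bounds $\|P_m^{\rm off}\|$ by a number $K\ge1$.

**Theorem 1 (Sharp Oracle Inequality for LLA).** *Under Conditions 1 and 2, for every deterministic floor $t$ and every statistic $\tau^2\ge0$,*
$$
R\{\tilde\mu(\hat w)\}\le\min_m\{R_m+\sigma^2\Phi_m(t)\}+S(t)\,\mathbb E|\tau^2-\sigma^2|+117K^2\sigma^2\log M.\tag{4}
$$
*In particular, Algorithm 1 with $\tau^2=0$, which uses no information about the noise, satisfies*
$$
R\{\tilde\mu(\hat w)\}\le\min_mR_m+\sigma^2(2\Gamma+117K^2\log M).\tag{5}
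$$
*For every $z>0$, it also satisfies, with probability at least $1-\exp(-z)$,*
$$
L\{\tilde\mu(\hat w)\}\le\min_mL_m+\sigma^2\{3\Gamma+121K^2(2\log M+z)\}.\tag{6}
$$

**Theorem 2 (Minimax Regret).** *For every $H\in[0,1]^{M\times n}$,*
$$
(1-\bar h)\,\Gamma\ \le\ \mathcal R(H)/\sigma^2\ \le\ \Gamma+117\log M.\tag{7}
$$
*If the errors are restricted to be Gaussian with variances in $[\eta\sigma^2,\sigma^2]$, where $0\le\eta<1$, the lower bound holds with $1-\bar h-\eta$ in place of $1-\bar h$. Without this restriction, we also have:*

*(a) If $\bar h\le1/2$ and $M\le2^n$, then $\mathcal R(H)\ge\sigma^2\lfloor\log_2M\rfloor/6$. Hence $\mathcal R(H)\asymp\sigma^2(\Gamma+\log M)$, with absolute constants.*

*(b) If $\|h_m\|\le1$ for some $m$, then $\mathcal R(H)\ge\sigma^2(\Gamma-4)/8$, whatever the value of $\bar h$.*

By (7), $\mathcal R(H)/(\sigma^2\Gamma)\to1$ whenever $\bar h\to0$ and $\log M=o(\Gamma)$. By (5), not knowing the bound $\sigma^2$ at most doubles this price. Part (b) covers arbitrarily large leverages as soon as one candidate has the leverages of a simple fit, such as the sample mean.

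We next ask how much of the remainder can be removed by allowing a leading constant $C>1$. The answer is exact, up to the $\log M$ term, for every leverage bound.

**Theorem 3 (Leading Constant versus Remainder).** *Let $0\le h<1$ and $1\le C\le(1-h)^{-2}$, and put $u=1-(1-h)\sqrt C$.*

*(a) Under Conditions 1 and 2 with $\bar h\le h$, an estimator $g$ that uses no information about the noise satisfies*
$$
R(g)\le C\min_mR_m+\sigma^2\big(nu^2+46CK^2\log M\big).
$$
*(b) Consider the two candidates $0$ and $hy$. Suppose that one estimator $g$ satisfies $R(g)\le C\min_mR_m+D\sigma^2$ for all $\mu$ and all $\sigma>0$, under i.i.d. $N(0,\sigma^2)$ errors. Then $D\ge nu^2$.*

At $C=1$ the extra price is $nh^2\sigma^2$. It vanishes only at $C=(1-h)^{-2}$, where the estimator in (a) aggregates the leave-one-out fits $f_{mi}$.

## 4. Analysis of Least Squares and Tree Estimators

The lower bounds above use diagonal smoothers. We now show that the same phenomenon occurs for every dictionary of least squares fits that contains the sample mean, even when the variance is constant. A regression tree with fixed splits is such a fit, and its rank is its number of nonempty leaves.

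**Theorem 4 (Projection Estimators).** *Let $b_m=0$ and let the $P_m$ be orthogonal projections, one of them onto the constant vectors. Let $d<n$ be the largest rank. Restrict the regret to i.i.d. $N(0,v)$ errors with unknown $v\in[\eta\sigma^2,\sigma^2]$, where $0\le\eta<1/2$. Put $c_\eta=(1-2\eta)/(2-2\eta)$.*

*(a) An estimator that uses no information about the noise has regret at most $\sigma^2(d^2/n+60\log M)$.*

*(b) Every estimator has regret at least $\sigma^2(c_\eta^2d^2/n-1)$.*

*(c) Suppose that the range of one $P_m$ contains the ranges of all the others. Then every estimator $\sum_mw_m(y)\hat\mu_m$, with arbitrary real weights, has regret at least $\sigma^2(c_\eta^2d-1)$.*

Part (c) applies to Mallows and jackknife model averaging, to exponential weighting, and to $Q$-aggregation with any variance estimate. Table 1 collects the bounds. Its last row assumes $\bar h\le\kappa d/n<1$ and uses Theorem 3 with $C=1$.

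| Noise variances | Estimators | Lower bound | Upper bound |
|---|---|---|---|
| Common, known (Bellec, 2018) | Weighted averages | | $60\log M$ |
| Common, unknown | Weighted averages | $d/4-1$ | |
| Common, unknown | All | $d^2/(4n)-1$ | $d^2/n+60\log M$ |
| Unequal, unknown | All | $d^2/(4n)-1$ | $\kappa^2d^2/n+46\log M$ |

*Table 1: Regret in units of $\sigma^2$ for nested least squares models that include the sample mean ($\eta=0$).*

For bounded $\kappa$, the known-variance rate $O(\sigma^2\log M)$ is therefore attainable with unknown variances if and only if $d=O(\sqrt{n\log M})$. Weighting the original nested fits attains it only if $d=O(\log M)$. For trees whose leaves all contain at least $n_{\min}$ observations, we have $\bar h\le1/n_{\min}$ and hence $\Gamma\le n/n_{\min}^2$. Leaves of size $\sqrt n$ thus suffice for the known-variance rate under arbitrary heteroscedasticity.

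## 5. Conclusion

We have determined the minimax price of unknown noise variances in the aggregation of linear smoothers as a function of their leverages. One convex program and one quadratic program attain it, and reweighting the original fits does not. Two refinements remain open. The constant in (7) is exact only as $\bar h\to0$. Also, $\mathcal R(H)$ is a worst case over dictionaries with given leverages, and a particular dictionary may be easier because of its off-diagonal entries. It would also be of interest to treat dependent errors and nonlinear candidates.

## Appendix A. Proofs of Theorems 1–4

### A.1 Regularity Conditions

**Condition 1.** The errors are independent, and $\mathbb E\exp(xe_i)\le\exp(\sigma^2x^2/2)$ for all $x\in\mathbb R$ and all $i$, where $\sigma>0$.

**Condition 2.** All leverages lie in $[0,1]$, and $\max_m\|P_m^{\rm off}\|\le K$ for some $K\ge1$.

Condition 1 implies $\mathbb Ee_i=0$ and $\mathbb Ee_i^2\le\sigma^2$. It covers Gaussian errors with variances at most $\sigma^2$. It also covers binary responses with arbitrary success probabilities, with $\sigma^2=1/4$. Integrating its bound over $x\sim N(0,c/\sigma^2)$ gives
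$$
\mathbb E\exp\{ce_i^2/(2\sigma^2)\}\le(1-c)^{-1/2},\qquad0\le c<1.\tag{8}
$$

Condition 2 does not require symmetry, and the algorithm does not use $K$. It holds with $K=1$ for symmetric smoothers with eigenvalues in $[0,1]$, such as ridge smoothers, projections and averages of projections.

### A.2 Preliminary Results

We use the exponential stochastic inequalities of Koolen et al. (2016). For $a>0$, write $X\trianglelefteq a$ if $\mathbb E\exp(X/a)\le1$. By convexity, $X\trianglelefteq a$ and $Y\trianglelefteq b$ imply $X+Y\trianglelefteq a+b$, with no independence needed. Taking $Y=0$ shows that $a$ may be increased. If $X_1,\ldots,X_N\trianglelefteq a$, then Jensen's and Markov's inequalities give
$$
\mathbb E\max_jX_j\le a\log N,\qquad\Pr\{\max_jX_j>a(\log N+z)\}\le\exp(-z).\tag{9}
$$

**Lemma 1.** *Assume Condition 1. Let $U=Be+v$, where $B$ and $v$ are deterministic, $B$ has zero diagonal, and $\|B\|\le b$ with $b>0$. Then*
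$$
2e^\top U-\|U\|^2\ \trianglelefteq\ \sigma^2(16+7b^2).
$$

**Proof.** Let $D$ be the diagonal part of $B^\top B$, and let $N=\|v\|^2+e^\top De$. We first show that, for every $\lambda\in\mathbb R$,
$$
\mathbb E\exp\{\lambda e^\top U-\lambda^2\sigma^2(\|U\|^2+N)\}\le1.\tag{10}
$$
We decouple by a random subset, as in Rudelson and Vershynin (2013). Let $\epsilon_0,\ldots,\epsilon_n$ be i.i.d. Bernoulli$(1/2)$ variables independent of $e$, and put
$$
U_i^\epsilon=(1-\epsilon_0)v_i+\sum_j(1-\epsilon_j)B_{ij}e_j .
$$
Fix $\epsilon$ and the errors $e_j$ with $\epsilon_j=0$. Then all $U_i^\epsilon$ are fixed, and Condition 1 for the remaining errors yields
$$
\mathbb E\exp\Big[\sum_{i=1}^n\epsilon_i\{4\lambda e_iU_i^\epsilon-8\lambda^2\sigma^2(U_i^\epsilon)^2\}\Big]\le1 .
$$
Now fix $e$ instead. Since $B_{ii}=0$, the variable $U_i^\epsilon$ is independent of $\epsilon_i$. It has mean $U_i/2$ and variance $(v_i^2+\sum_jB_{ij}^2e_j^2)/4$. The average over $\epsilon$ of the exponent above is therefore the exponent in (10). Jensen's inequality proves (10).

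Next we compare $N$ with $\|U\|^2$. Their difference is a form of the same type:
$$
N-\|U\|^2=e^\top U',\qquad U'=B'e+v',\quad B'=D-B^\top B,\quad v'=-2B^\top v .
$$
We have $U'=De-B^\top U-B^\top v$ and $0\le D_{jj}\le b^2$, so $\|U'\|^2\le3b^2(\|U\|^2+N)$. The $j$th column of $B'$ is that of $-B^\top B$ with one entry set to zero, so its squared norm is at most $b^2D_{jj}$. The analogue $N'$ of $N$ for $(B',v')$ thus satisfies
$$
N'\le4b^2\|v\|^2+b^2e^\top De\le4b^2N.
$$

Apply (10) to $(B',v')$ with $\lambda=1/(14\sigma^2b^2)$. The exponent is at least
$$
\lambda\Big(N-\|U\|^2-\frac{3\|U\|^2+7N}{14}\Big)\ge\frac\lambda2\,(N-3\|U\|^2).
$$
Hence $(N-3\|U\|^2)/4\trianglelefteq7\sigma^2b^2$. Applying (10) to $(B,v)$ with $\lambda=1/(8\sigma^2)$ gives $2e^\top U-(\|U\|^2+N)/4\trianglelefteq16\sigma^2$. Adding these two relations proves the lemma. $\blacksquare$

The next lemma is the deterministic inequality of Bellec (2018, Proposition 3.2), stated for a general linear penalty.

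**Lemma 2.** *Let $\tilde\mu_1,\ldots,\tilde\mu_M$ be any vectors. Let $\hat w$ minimize (3) with the middle term replaced by $\sum_mw_mp_m$, for any numbers $p_m$. Put*
$$
\Delta_{jk}=2e^\top(\tilde\mu_j-\tilde\mu_k)-\tfrac12\|\tilde\mu_j-\tilde\mu_k\|^2 .
$$
*Then, for every $k$,*
$$
L\{\tilde\mu(\hat w)\}\le L(\tilde\mu_k)+\max_j(\Delta_{jk}+p_k-p_j).
$$

**Proof.** Up to a term free of $w$, the criterion equals
$$
\tfrac12L\{\tilde\mu(w)\}+\sum_mw_m\{\tfrac12L(\tilde\mu_m)-2e^\top\tilde\mu_m+p_m\}.
$$
Write $g=\tilde\mu(\hat w)$. The derivative at $\hat w$ toward the $k$th vertex is nonnegative, so
$$
0\le(g-\mu)^\top(\tilde\mu_k-g)+\sum_j\hat w_j\Big\{\frac{L(\tilde\mu_k)-L(\tilde\mu_j)}2+2e^\top(\tilde\mu_j-\tilde\mu_k)+p_k-p_j\Big\}.
$$
By polarization, the first term equals
$$
\tfrac12\sum_j\hat w_j\{L(\tilde\mu_j)+L(\tilde\mu_k)-\|\tilde\mu_j-\tilde\mu_k\|^2\}-L(g).
$$
Thus $L(g)\le L(\tilde\mu_k)+\sum_j\hat w_j(\Delta_{jk}+p_k-p_j)$. $\blacksquare$

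Our lower bounds exchange noise for random signal, a device familiar from variance estimation (see, e.g., Wang et al., 2008). Let $\mathbb E_0$ denote expectation under $y\sim N(0,I)$.

**Lemma 3.** *Let $s\in[0,1]^n$. Draw $\mu_i\sim N(0,s_i)$ and $e_i\sim N(0,1-s_i)$, all independently. For every estimator $g$, the average of $R(g)$ over $\mu$ is*
$$
\mathbb E_0\|g-s\odot y\|^2+\sum_is_i(1-s_i).
$$
*Consequently, if this error law is allowed, then for every $m$,*
$$
\rho(g)\ge\mathbb E_0\|g-s\odot y\|^2-\mathbb E_0\|\hat\mu_m-s\odot y\|^2.\tag{11}
$$

**Proof.** For every $s$, the marginal law of $y$ is $N(0,I)$. Given $y$, the coordinate $\mu_i$ has mean $s_iy_i$ and variance $s_i(1-s_i)$. This gives the first claim. For the second, average $R(g)\le R_m+\rho(g)$ over $\mu$. $\blacksquare$

### A.3 Proof of Theorem 1

Let $U_m=P_m^{\rm off}e+(P_m\mu+b_m-\mu)$. Then
$$
\hat\mu_m-\mu=h_m\odot e+U_m,\qquad
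\tilde\mu_m-\mu=\tilde h_m\odot e+(1-\alpha_m)\odot U_m,\tag{12}
$$
where $\tilde h_{mi}=h_{mi}+\alpha_{mi}(1-h_{mi})$.

*Step 1: the cost of lifting.* Fix $k$ and $i$, and drop these subscripts. Since $\tilde h(1-\alpha)-h=\alpha(1-\tilde h-h)$,
$$
\{\tilde he+(1-\alpha)U\}^2-(he+U)^2=(\tilde h^2-h^2)e^2+2\beta eU-(2\alpha-\alpha^2)U^2,
$$
where $\beta=\alpha(1-\tilde h-h)$. We have $\beta^2\le\alpha^2\le2\alpha-\alpha^2\le1$. Put $q_{ki}=(t_i^2-h_{ki}^2)_+$ and $T_k=\sum_iq_{ki}e_i^2$. Summing over $i$ gives
$$
L(\tilde\mu_k)\le L_k+T_k+Z_k,\qquad Z_k=2e^\top(\beta_k\odot U_k)-\|\beta_k\odot U_k\|^2.\tag{13}
$$
The matrix $\operatorname{diag}(\beta_k)P_k^{\rm off}$ has zero diagonal and norm at most $K$. By Lemma 1, $Z_k\trianglelefteq\sigma^2(16+7K^2)$.

*Step 2: comparing two lifted candidates.* Fix $j$ and $k$. By (12), $\tilde\mu_j-\tilde\mu_k=\delta\odot e+V$, where $\delta=\tilde h_j-\tilde h_k\in[-1,1]^n$. The vector $V$ is affine in $e$, and its matrix has zero diagonal and norm at most $2K$. Expanding the square,
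$$
\Delta_{jk}=\sum_i(2\delta_i-\delta_i^2/2)e_i^2+\Big\{\sum_i(2-\delta_i)e_iV_i-\tfrac12\|V\|^2\Big\}.
$$

Let $V_i'=(2-\delta_i)V_i/9$. Then $\|V'\|^2\le\|V\|^2/9$, so the term in braces is at most $\frac92(2e^\top V'-\|V'\|^2)$. By Lemma 1 with $b=2K/3$, this bound is $\trianglelefteq\sigma^2(72+14K^2)$.

In the first sum, terms with $\delta_i\le0$ are nonpositive. For $\delta_i>0$, (8) gives
$$
\mathbb E\exp\Big\{\frac{(2\delta_i-\delta_i^2/2)e_i^2}{8\sigma^2}\Big\}\le\Big(1-\frac{\delta_i}2+\frac{\delta_i^2}8\Big)^{-1/2}\le\exp(\delta_i/4),
$$
because $\exp(-x)\le1-x+x^2/2$ for $x\ge0$. By independence,
$$
\sum_i(2\delta_i-\delta_i^2/2)e_i^2-2\sigma^2\sum_i(\delta_i)_+\ \trianglelefteq\ 8\sigma^2 .
$$
Since $\tilde h_{ki}\ge t_i$, we have $2\sum_i(\delta_i)_+\le S_j(t)$. Therefore
$$
\Delta_{jk}-\sigma^2S_j(t)\ \trianglelefteq\ \sigma^2(80+14K^2).\tag{14}
$$

*Step 3: conclusion.* Put $Z_{jk}=Z_k+\Delta_{jk}-\sigma^2S_j(t)$. By Step 1 and (14), $Z_{jk}\trianglelefteq117K^2\sigma^2$. The penalties in (3) satisfy $p_k-p_j=\tau^2\{S_k(t)-S_j(t)\}$. Moreover,
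$$
\sigma^2S_j(t)+\tau^2\{S_k(t)-S_j(t)\}\le\sigma^2S_k(t)+|\tau^2-\sigma^2|S(t).
$$
Lemma 2 and (13) now give, for every $k$ and every realization of the data,
$$
L\{\tilde\mu(\hat w)\}\le L_k+T_k+\sigma^2S_k(t)+|\tau^2-\sigma^2|S(t)+\max_jZ_{jk}.\tag{15}
$$
Since $\mathbb ET_k+\sigma^2S_k(t)\le\sigma^2\Phi_k(t)$, taking expectations and using (9) proves (4). When $t$ solves (1), both $\Phi_k(t)$ and $S(t)$ are at most $\Gamma$. This proves (5).

For (6), note that (8) gives
$$
\mathbb E\exp\{q_{ki}e_i^2/(4\sigma^2)\}\le(1-q_{ki}/2)^{-1/2}\le\exp(q_{ki}/2),
$$
because $q_{ki}\in[0,1]$. Hence $T_k'=T_k-2\sigma^2\sum_iq_{ki}$ satisfies $T_k'\trianglelefteq4\sigma^2$. With $\tau^2=0$, (15) implies
$$
L\{\tilde\mu(\hat w)\}\le\min_kL_k+3\sigma^2\Gamma+\max_{j,k}(Z_{jk}+T_k').
$$
Each of the $M^2$ variables in the maximum is $\trianglelefteq121K^2\sigma^2$, so (9) proves (6). $\blacksquare$

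### A.4 Proof of Theorem 2

The upper bound in (7) is (4) with $K=1$, $\tau^2=\sigma^2$ and $t$ solving (1). For the lower bounds, we rescale so that $\sigma=1$.

Take the dictionary $\hat\mu_m=h_m\odot y$ and any estimator $g$ with finite regret. Its risk at $\mu=0$ under standard Gaussian errors is finite, so $\mathbb E_0\|g\|^2<\infty$. Let $t_i$ be the point of $[0,1]$ nearest to $\mathbb E_0(y_ig_i)$. The latter quantity is the leverage of $g$ in the covariance sense of Efron (2004). For $s_i\in[0,1]$, the Cauchy–Schwarz inequality gives
$$
\mathbb E_0(g_i-s_iy_i)^2\ge\{\mathbb E_0(y_ig_i)-s_i\}^2\ge(t_i-s_i)^2 .
$$
By (11), $\rho(g)\ge\|t-s\|^2-\|h_m-s\|^2$ for every $m$ and every allowed $s$. Note that $t$ depends on neither $m$ nor $s$.

Given $m$, choose $s_i=0$ if $t_i\ge h_{mi}$, and $s_i=1-\eta$ otherwise. The error variances are then $1$ or $\eta$, and
$$
\rho(g)\ge\sum_i\big\{(t_i^2-h_{mi}^2)_++(h_{mi}-t_i)_+(2-2\eta-h_{mi}-t_i)\big\}.\tag{16}
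$$
The right-hand side is at least $(1-\bar h-\eta)\Phi_m(t)$. If $1-\bar h-\eta\ge0$, maximizing over $m$ gives $\rho(g)\ge(1-\bar h-\eta)\Gamma$. The case $\eta=0$ is the lower bound in (7).

If $1-\bar h-\eta<0$, it suffices to show that the restricted minimax regret is at least this nonpositive bound. We may suppose that $\eta>0$. Let $t^*$ solve (1), and write $s^*_i=\min(t^*_i,1-\eta)$. Leverages above $1-\eta$ can be matched by enlarging the prior variance, as follows. Fix $m$, and for each $i$ with $h_{mi}<1$ draw $\mu_i\sim N\{0,h_{mi}/(1-h_{mi})\}$, with standard Gaussian errors. The posterior mean of $\mu_i$ is then $h_{mi}y_i$. For $h_{mi}=1$, let the prior variance tend to infinity, so that the Bayes excess risk of $y_i$ tends to zero. Thus $\rho(g)\ge0$ for every $g$, whatever the values of $t^*$ and $s^*$, which settles this case.

*Part (b).* Take $\eta=0$ in (16). A candidate with $\|h_m\|\le1$ gives $\|t\|^2\le\rho(g)+1$. Let $t_i'=1$ if $t_i>1/2$, and $t_i'=t_i$ otherwise. Then $\|t'\|^2\le4\|t\|^2$. For all $m$ and $i$,
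$$
2(h_{mi}-t_i')_+\le4(h_{mi}-t_i)_+(2-h_{mi}-t_i),
$$
since the left side vanishes if $t_i>1/2$, and the last factor is at least $1/2$ otherwise. By (16),
$$
\Gamma\le\max_m\Phi_m(t')\le4\{\rho(g)+1\}+4\rho(g).
$$

*Part (a).* Let $r=\lfloor\log_2M\rfloor\le n$. Let $a_1,\ldots,a_M$ run through all of $\{-1,1\}^r\times\{0\}^{n-r}$, with repetitions if necessary. Take $\hat\mu_m=h_m\odot y+(1-h_m)\odot a_m$. Let the first $r$ errors be standard Gaussian and the others zero. At $\mu=a_m$, we have $R_m=\sum_{i\le r}h_{mi}^2\le r/4$.

Under the uniform prior on the $2^r$ sign patterns, each $y_i$ with $i\le r$ has density $\exp(-1/2)\cosh(y_i)$ with respect to $N(0,1)$. The posterior variance of $\mu_i$ is $\cosh^{-2}(y_i)$. Since $\cosh x\le\exp(x^2/2)$, the Bayes risk per coordinate is
$$
\exp(-1/2)\,\mathbb E_0\{1/\cosh(y_i)\}\ge\exp(-1/2)/\sqrt2>\tfrac14+\tfrac16 .
$$
Hence every estimator has regret at least $r/6$. $\blacksquare$

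### A.5 Proof of Theorem 3

*Part (a).* Note that $u\in[0,h]$. Define $\tilde\mu_m$ as in (2), but with $\alpha_{mi}=(u-h_{mi})/(1-h_{mi})$, which may be negative. All leverages then equal $u$, and
$$
0\le1-\alpha_{mi}=\frac{1-u}{1-h_{mi}}\le\sqrt C .
$$
The identities (12) still hold, and $\mathbb E(e_iU_{mi})=0$. Therefore
$$
R(\tilde\mu_m)\le nu^2\sigma^2+C\,\mathbb E\|U_m\|^2\le nu^2\sigma^2+CR_m .
$$

Let $g=\tilde\mu(\hat w)$, where $\hat w$ minimizes (3) with $\tau^2=0$. The vector $V=(\tilde\mu_j-\tilde\mu_k)/2$ is affine in $e$, and its matrix has zero diagonal and norm at most $\sqrt CK$. By Lemma 1,
$$
\Delta_{jk}=2(2e^\top V-\|V\|^2)\ \trianglelefteq\ \sigma^2(32+14CK^2).
$$
Since $32+14CK^2\le46CK^2$, Lemma 2 and (9) give the claim.

*Part (b).* At $\mu=0$ and $\sigma=1$, the candidate $0$ has zero risk, so $\mathbb E_0\|g\|^2\le D$. Next use Lemma 3 with $s_i=1-\eta$, so that $\sigma^2=\eta\in(0,1)$. Averaging the assumed inequality and comparing with the candidate $hy$ gives
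$$
\mathbb E_0\|g-(1-\eta)y\|^2\le Cn\{(1-h)^2(1-\eta)+h^2\eta\}+D\eta .
$$
Letting $\eta\to0$ yields $\mathbb E_0\|g-y\|^2\le Cn(1-h)^2$. By the triangle inequality in $L^2$,
$$
\sqrt n=(\mathbb E_0\|y\|^2)^{1/2}\le\sqrt D+(1-h)\sqrt{Cn}.
$$
This is $D\ge nu^2$. $\blacksquare$

### A.6 Proof of Theorem 4

*Part (a).* Let $d_m$ be the rank of $P_m$. Put $\alpha_m=(d-d_m)/(n-d_m)$ and $\tilde\mu_m=\{P_m+\alpha_m(I-P_m)\}y$. These smoothers have norm at most one and trace $d$. Since $\alpha_m\le d/n$,
$$
R(\tilde\mu_m)=(1-\alpha_m)^2\|(I-P_m)\mu\|^2+v\{d_m+\alpha_m(d-d_m)\}\le R_m+vd^2/n .
$$

We use Theorem 2.1 of Bellec (2018). For i.i.d. $N(0,v)$ errors and affine candidates whose matrices have norm at most one, it states that the aggregate minimizing (3) with $\tau^2=v$ has risk at most $\mathbb E\min_mL(\tilde\mu_m)+60v\log M$. (For $v=0$, this follows from Lemma 2.) Here all traces are equal, so the middle term of (3) is constant on $\mathcal W$. The minimizers can thus be computed with $\tau^2=0$, which proves (a).

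*Parts (b) and (c).* Rescale so that $\sigma=1$. Let $g$ have finite regret and take its values in a fixed subspace of dimension $N$. We may take $N=n$ in (b) and $N=d$ in (c). Write $\mathbb E_0\|g\|^2=Nx^2$ with $x\ge0$. Projecting $y$ onto the subspace and applying the Cauchy–Schwarz inequality gives $\mathbb E_0(g^\top y)\le Nx$.

Inequality (11) with $s=0$ and the sample mean gives
$$
\rho(g)\ge Nx^2-1 .
$$
Now set all $s_i$ equal to $\theta=1-\eta>1/2$, and compare with a projection $P_m$ of rank $d$. Since $\mathbb E_0\|P_my-\theta y\|^2=n\theta^2-(2\theta-1)d$, inequality (11) gives
$$
\rho(g)\ge Nx^2-2\theta Nx+(2\theta-1)d .
$$

Let $x_0=c_\eta d/N$, and note that $c_\eta=(2\theta-1)/(2\theta)$ and $x_0\le1/2<\theta$. If $x\ge x_0$, the first bound is at least $Nx_0^2-1$. The second bound decreases on $[0,\theta]$ and equals $Nx_0^2$ at $x_0$, so it is at least $Nx_0^2$ if $x<x_0$. In both cases, $\rho(g)\ge c_\eta^2d^2/N-1$. $\blacksquare$

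## References

Andrews, D. W. K. (1991). Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors. *Journal of Econometrics*, 47.

Arlot, S. (2009). Model selection by resampling penalization. *Electronic Journal of Statistics*, 3.

Baraud, Y., Giraud, C., and Huet, S. (2009). Gaussian model selection with an unknown variance. *Annals of Statistics*, 37.

Batson, J. and Royer, L. (2019). Noise2Self: Blind denoising by self-supervision. *International Conference on Machine Learning*.

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Annals of Statistics*, 46.

Breiman, L. (1996). Stacked regressions. *Machine Learning*, 24.

Dai, D., Rigollet, P., and Zhang, T. (2012). Deviation optimal learning using greedy $Q$-aggregation. *Annals of Statistics*, 40.

Dai, D., Rigollet, P., Xia, L., and Zhang, T. (2014). Aggregation of affine estimators. *Electronic Journal of Statistics*, 8.

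Dalalyan, A. S. and Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. *Annals of Statistics*, 40.

Efron, B. (2004). The estimation of prediction error: Covariance penalties and cross-validation. *Journal of the American Statistical Association*, 99.

Giraud, C. (2008). Mixing least-squares estimators when the variance is unknown. *Bernoulli*, 14.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica*, 75.

Hansen, B. E. and Racine, J. S. (2012). Jackknife model averaging. *Journal of Econometrics*, 167.

Koolen, W. M., Grünwald, P., and van Erven, T. (2016). Combining adversarial guarantees and stochastic fast rates in online learning. *Advances in Neural Information Processing Systems*.

Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory*, 52.

Li, K.-C. (1985). From Stein's unbiased risk estimates to the method of generalized cross validation. *Annals of Statistics*, 13.

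Mallows, C. L. (1973). Some comments on $C_p$. *Technometrics*, 15.

Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Rigollet, P. (2012). Kullback–Leibler aggregation and misspecified generalized linear models. *Annals of Statistics*, 40.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18.

Wang, L., Brown, L. D., Cai, T. T., and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics*, 36.

Zhao, S., Zhang, X., and Gao, Y. (2016). Model averaging with averaging covariance matrix. *Economics Letters*, 145.
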